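# A short proof of the error bound for binary tensor regression with bounded logits

Claude

*Autonomous unpublished manuscript*

*This note reproves the error bound in Theorem 1 of "Binary tensor regression with multi-mode features", cited as [Sketch]. The proof is self-contained and uses one Taylor expansion and one averaging inequality. Read literally, the printed theorem is false (Section 3), and two corrections are needed. The constant depends on a bound for the logits, rather than the coefficients, and on the fixed tensor order. The probability is "very high" only under a growth condition, so we give an explicit tail bound.*

## 1 Preliminaries

For a tensor $\mathcal A$, the symbols $\|\mathcal A\|_F$ and $\|\mathcal A\|_\infty$ stand for the Frobenius norm and the largest absolute entry. For a matrix $\boldsymbol U$, we write $\|\boldsymbol U\|$ for the operator norm and $\operatorname{col}(\boldsymbol U)$ for the column space. The multilinear rank, $\operatorname{rank}(\mathcal A)$, is the vector whose $k$-th entry is the dimension of the span of the mode-$k$ fibers. We use the function $b(x)=\log(1+e^x)$. Since $b''(x)=(2+e^x+e^{-x})^{-1}$, it satisfies

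$$\tfrac14e^{-|x|}\le b''(x)\le\tfrac14 .$$

**Property 1.** *Tucker products have the following standard properties.*

1. $\|\mathcal C\times_1\boldsymbol U_1\cdots\times_K\boldsymbol U_K\|_F\le\|\mathcal C\|_F\prod_k\|\boldsymbol U_k\|$.
2. *Suppose that, for each $k$, the mode-$k$ fibers of $\mathcal A$ lie in a subspace $L_k$ of dimension at most $s_k$. Then $\mathcal A=\mathcal C\times_1\boldsymbol U_1\cdots\times_K\boldsymbol U_K$, where $\mathcal C\in\mathbb R^{s_1\times\cdots\times s_K}$, $\|\mathcal C\|_F\le\|\mathcal A\|_F$, $\|\boldsymbol U_k\|\le1$ and $\operatorname{col}(\boldsymbol U_k)\subseteq L_k$.*
3. *If $\operatorname{rank}(\mathcal A)=(r_1,\ldots,r_K)$, then $r_k\le\prod_{j\ne k}r_j$ for every $k$.*

Item 1 holds because a mode product multiplies an unfolding by $\boldsymbol U_k$. For item 2, let $\boldsymbol U_k$ be an orthonormal basis of $L_k$, padded with zero columns, and take $\mathcal C=\mathcal A\times_1\boldsymbol U_1^T\cdots\times_K\boldsymbol U_K^T$. For item 3, take $s_k=r_k$ in item 2 and count the columns in the mode-$k$ unfolding of $\mathcal C$.

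## 2 Results

The response $\mathcal Y\in\{0,1\}^{d_1\times\cdots\times d_K}$ has independent entries, and

$$\operatorname{logit}(\mathbb E\mathcal Y)=\Theta_{\rm true}=\Theta(\mathcal B_{\rm true}),\qquad \Theta(\mathcal B):=\mathcal B\times_1\boldsymbol X_1\cdots\times_K\boldsymbol X_K. \tag{1}$$

The covariates $\boldsymbol X_k\in\mathbb R^{d_k\times p_k}$ are fixed. A random design is handled by conditioning on it. The log-likelihood of a logit tensor $\Theta$ is $\ell(\Theta)=\sum_\omega[\mathcal Y_\omega\Theta_\omega-b(\Theta_\omega)]$, where $\omega$ runs over all entries.

Let $\boldsymbol r=(r_1,\ldots,r_K)$ be the multilinear rank of some nonzero $p_1\times\cdots\times p_K$ tensor, and set

$$d=\prod_kd_k,\qquad p=\sum_kp_k,\qquad R=\frac{\prod_kr_k}{r_{\max}},\qquad N=2^K\prod_kr_k+2\sum_kp_kr_k.$$

**Assumption 1 (Lower restricted isometry).** *For some $\delta\in(0,1)$, every $\mathcal B$ of rank at most $2\boldsymbol r$ satisfies $d(1-\delta)\|\mathcal B\|_F^2\le\|\Theta(\mathcal B)\|_F^2$.*

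This is the lower half of the RIP condition in [Sketch], with $\delta=\delta_{2\boldsymbol r,2\alpha}$. The entrywise restriction imposed there can be dropped by rescaling $\mathcal B$.

**Theorem 1 (Main result).** *In model (1), assume $\operatorname{rank}(\mathcal B_{\rm true})\le\boldsymbol r$. Let $\hat{\mathcal B}$ be any estimator of rank at most $\boldsymbol r$ whose logits $\hat\Theta=\Theta(\hat{\mathcal B})$ satisfy $\ell(\hat\Theta)\ge\ell(\Theta_{\rm true})$. Suppose that $\|\Theta_{\rm true}\|_\infty\le a$ and $\|\hat\Theta\|_\infty\le a$.*

*(i) For any covariates and any $t>0$, with probability at least $1-e^{-t}$,*

$$\|\hat\Theta-\Theta_{\rm true}\|_F\le16e^a\sqrt{N\log(K+2)+t}. \tag{2}$$

*(ii) Under Assumption 1, with probability at least $1-e^{-Rp}$,*

$$\|\hat{\mathcal B}-\mathcal B_{\rm true}\|_F\le\frac{C}{\sqrt{\prod_kd_k}}\sqrt{\frac1{1-\delta}\,\frac{\prod_kr_k}{r_{\max}}\sum_kp_k}, \tag{3}$$

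*where $C=16e^a\sqrt{(2^K+2)\log(K+2)+1}$.*

**Remark 1 (Relation to the printed theorem).** The estimator in [Sketch] maximizes the likelihood subject to $\operatorname{rank}(\mathcal B)=\boldsymbol r$ and $\|\mathcal B\|_\infty\le\alpha$; the printed "arg min" is a misprint. The claimed bound is (3) with the larger factor $(1+\delta)/(1-\delta)^2$ in place of $1/(1-\delta)$. Theorem 1 therefore gives that bound, with the constant and the probability understood as follows.

(a) **The constant.** Theorem 1 applies to this estimator with $a$ equal to the supremum of $\|\Theta(\mathcal B)\|_\infty$ over the feasible set. The Taylor step in [Sketch] depends on the same quantity, which $\alpha$ alone does not control. If the constraint is placed on the logits, as in [Wang and Li, 2020], then $a=\alpha$ and $C$ depends only on $\alpha$ and $K$. Dependence on $K$ is also implicit in the proof in [Sketch], through the doubled rank and the spectral norm bound.

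(b) **The probability.** In [Sketch], "very high probability" means a failure probability smaller than every negative power of $d_{\min}=\min_kd_k$. Part (ii) gives this whenever $Rp/\log d_{\min}\to\infty$. That includes every case in which some $p_k$ is proportional to $d_k$, such as the unsupervised, semi-supervised and Gaussian-design examples there. In other cases, take $t=\log^2d_{\min}$ in part (i).

For designs with small leverage, the bound on the fitted logits comes for free. Let $\boldsymbol\Pi_k$ be the orthogonal projection onto $\operatorname{col}(\boldsymbol X_k)$, and put $h=\prod_k\max_i\|\boldsymbol\Pi_k\boldsymbol e_i\|_2$.

**Theorem 2 (Unconstrained fitted logits).** *Keep the hypotheses of Theorem 1, except the bound on $\|\hat\Theta\|_\infty$. If $t>0$ satisfies*

$$16e^{a+1}h\sqrt{N\log(K+2)+t}<1,$$

*then part (i) holds for this $t$ with $a+1$ in place of $a$. If the condition holds for $t=Rp$, so does part (ii), again with $a+1$ in place of $a$.*

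**Remark 2 (Earlier proofs).** The known arguments start from the Taylor inequality, as ours does. That step, and the observation that only $\ell(\hat\Theta)\ge\ell(\Theta_{\rm true})$ matters, appear in [Wang and Li, 2020]. The arguments differ in how they control the noise.

(a) **Through the spectral norm.** [Sketch] whitens the covariates, transfers the RIP and sub-Gaussianity to the whitened problem, applies spectral–nuclear duality, and compares the nuclear and Frobenius norms. It then cites the net bound of [Tomioka and Suzuki, 2014]. Net-free spectral norm bounds [Aden-Ali, 2025; Dartois and McKenna, 2026] address only that last step.

(b) **Through nets on the Tucker factors.** The shortest earlier route we know uses [Han, Willett and Zhang, 2022, Lemma E.5], stated for order three. It builds a net for the core and for each factor, takes a union bound, and absorbs the discretization error. See also [Lebeau, Chatelain and Couillet, 2025, Lemma 14] and [Qin and Chen, 2026]. The complexity $\prod_kr_k+\sum_kp_kr_k$ in (2) is known from that work.

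The proof below needs none of the reductions in (a). It also has no nets and no discretization error, because a multilinear form can be averaged exactly. Lemma 1, proved in a few lines, replaces both routes.

**Remark 3 (Credit).** The averaging idea is PAC-Bayesian and is due to Catoni and coauthors; see [Catoni and Giulini, 2017]. The closest precedent for Lemma 1 is the proof of Proposition 2 in [Zhivotovskiy, 2022], which averages a bilinear form over two Euclidean balls. [Aden-Ali, 2025] treats multilinear forms using Gaussian measures. Our contribution is to average over the core and all factors at once, using operator-norm balls inside the covariate column spaces. The rescaling used for Theorem 2 is a standard convexity device [Bühlmann and van de Geer, 2011]. The model is developed further in [Hu, Lee and Wang, 2021]. As we recall, without having rechecked it, that article also bounds the logits and states an exponential tail.

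## 3 Examples

These examples show why the printed theorem needs correction. In each, $K=2$, $\boldsymbol r=(1,1)$, $\alpha=1$, and $\hat{\mathcal B}$ is the estimator of [Sketch]. Also $\boldsymbol X_k^T\boldsymbol X_k=d_k\boldsymbol I$, so the RIP holds with, say, $\delta=1/2$. The printed bound is then of order $\sqrt{p/d}$.

**Example 1 (Large true logits).** Take $d_k=p_k=n$, $\boldsymbol X_k=\sqrt n\,\boldsymbol I$ and $\mathcal B_{\rm true}=\boldsymbol J/2$, where $\boldsymbol J$ is the all-ones matrix. Every logit equals $n/2$, so $\mathcal Y=\boldsymbol J$ with probability at least $1-n^2e^{-n/2}$. On this event the likelihood increases strictly in every coefficient, so $\hat{\mathcal B}=\boldsymbol J$. The error is $n/2$, while the printed bound is $O(n^{-1/2})$.

**Example 2 (Large fitted logits).** Take $d_1=p_1=4^m$, $d_2=m$, $p_2=1$, $\boldsymbol X_1=2^m\boldsymbol I$ and $\boldsymbol X_2=\boldsymbol 1_m$. Let every entry of $\mathcal B_{\rm true}$ be $2^{-m}$, so that every true logit is $1$. Each row of $\mathcal Y$ consists entirely of ones with probability at least $2^{-m}$. Hence some row $i$ does so with probability at least $1-\exp(-2^m)$. The likelihood separates over rows, so $\hat{\mathcal B}_i=1$. The error is at least $1-2^{-m}$, while the printed bound is $O(m^{-1/2})$.

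**Example 3 (Fixed number of features).** Take $d_k=n$, $p_k=1$, $\boldsymbol X_k=\boldsymbol 1_n$ and $\mathcal B_{\rm true}=1/2$. All feasible logits are bounded by $1$. With probability tending to one, $\hat{\mathcal B}$ is the logit of the mean of $n^2$ i.i.d. Bernoulli variables. Thus $n(\hat{\mathcal B}-1/2)$ has a nondegenerate normal limit. For every constant $c$, the bound $|\hat{\mathcal B}-1/2|\le c/n$ fails with probability bounded away from zero.

## 4 Proofs

*Proof of Theorem 1.* Write $\mathcal S=\mathcal Y-\mathbb E\mathcal Y$, $\Delta=\hat\Theta-\Theta_{\rm true}$ and $H=N\log(K+2)+t$.

**Step 1: Taylor expansion.** Since $\mathbb E\mathcal Y=b'(\Theta_{\rm true})$ entrywise, every tensor $\mathcal A$ satisfies

$$\ell(\Theta_{\rm true}+\mathcal A)-\ell(\Theta_{\rm true})=\langle\mathcal S,\mathcal A\rangle-\frac12\sum_\omega b''(\xi_\omega)\mathcal A_\omega^2,$$

where $\xi_\omega$ lies between the $\omega$-th entries of $\Theta_{\rm true}$ and $\Theta_{\rm true}+\mathcal A$. For $\mathcal A=\Delta$, the left side is nonnegative and $|\xi_\omega|\le a$. Hence

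$$\|\Delta\|_F^2\le8e^a\langle\mathcal S,\Delta\rangle. \tag{4}$$

For deterministic $\mathcal A$, the exponential of the left side is a likelihood ratio and has mean one. Since $b''\le1/4$, we recover Hoeffding's bound

$$\mathbb E\,e^{\langle\mathcal S,\mathcal A\rangle}\le e^{\|\mathcal A\|_F^2/8}. \tag{5}$$

**Step 2: Parametrization.** Let $Q$ be the set of tuples $u=(\mathcal C,\boldsymbol U_1,\ldots,\boldsymbol U_K)$ with

$$\mathcal C\in\mathbb R^{2r_1\times\cdots\times2r_K},\quad\|\mathcal C\|_F\le1,\qquad \boldsymbol U_k\in\mathbb R^{d_k\times2r_k},\quad\operatorname{col}(\boldsymbol U_k)\subseteq\operatorname{col}(\boldsymbol X_k),\quad\|\boldsymbol U_k\|\le1.$$

This is a product of the unit balls of $K+1$ normed spaces, whose total dimension is at most $N$. The map $T(u)=\mathcal C\times_1\boldsymbol U_1\cdots\times_K\boldsymbol U_K$ is multilinear, and $\|T(u)\|_F\le1$ on $Q$ by Property 1(1).

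The tensor $\hat{\mathcal B}-\mathcal B_{\rm true}$ has rank at most $2\boldsymbol r$. So the mode-$k$ fibers of $\Delta=\Theta(\hat{\mathcal B}-\mathcal B_{\rm true})$ lie in a subspace of $\operatorname{col}(\boldsymbol X_k)$ of dimension at most $2r_k$. By Property 1(2), $\Delta=\|\Delta\|_F\,T(u)$ for some $u\in Q$. Now (4) gives

$$\|\Delta\|_F\le8e^aZ,\qquad Z:=\max_{u\in Q}\langle\mathcal S,T(u)\rangle. \tag{6}$$

**Step 3: Averaging.** Put $\lambda=\sqrt{8H}$. Let $w$ be uniform on $Q$ and independent of $\mathcal Y$, and define $W=\mathbb E_w\,e^{\lambda\langle\mathcal S,T(w)\rangle}$, the average over $w$ alone. By Fubini's theorem and (5), $\mathbb EW\le e^{\lambda^2/8}=e^H$. By Markov's inequality, $\log W\le H+t$ with probability at least $1-e^{-t}$. On this event, Lemma 1 below yields

$$\lambda Z\le e\,[N\log(K+2)+H+t]=2eH.$$

Thus $Z\le e\sqrt{H/2}\le2\sqrt H$, and (6) proves part (i).

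**Step 4: Coefficients.** Property 1(3) gives $r_k\le r_{\max}\le R$ for all $k$. Also $\prod_kr_k=Rr_{\max}\le Rp$. Therefore $N\le(2^K+2)Rp$, and (2) with $t=Rp$ gives $\|\Delta\|_F\le C\sqrt{Rp}$. Assumption 1 gives $\|\hat{\mathcal B}-\mathcal B_{\rm true}\|_F\le\|\Delta\|_F/\sqrt{d(1-\delta)}$, which proves part (ii). □

**Lemma 1.** *Let $Q$ be a product of the unit balls of $K+1$ real normed spaces of total dimension at most $N$. Let $F$ be a real multilinear form on these spaces, and let $w$ be uniform on $Q$. Then*

$$\max_{u\in Q}F(u)\le e\left[N\log(K+2)+\log\mathbb E\,e^{F(w)}\right].$$

*Proof.* Let $u$ be a maximizer, so that $F(u)\ge F(0)=0$. Put $\varepsilon=1/(K+2)$ and $v=(1-\varepsilon)u+\varepsilon w$. The $K+1$ blocks of $w$ are independent and have mean zero. By multilinearity,

$$\mathbb EF(v)=(1-\varepsilon)^{K+1}F(u)\ge F(u)/e.$$

The point $v$ is uniform on $(1-\varepsilon)u+\varepsilon Q$. This set lies in $Q$ by convexity, and its volume is at least $\varepsilon^N$ times that of $Q$. Jensen's inequality now gives

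$$e^{F(u)/e}\le\mathbb E\,e^{F(v)}\le\varepsilon^{-N}\,\mathbb E\,e^{F(w)}.$$

Take logarithms. □

*Proof of Theorem 2.* Work on the event $Z\le2\sqrt H$ from Step 3, which does not involve the estimator. Put $\mathcal A=\Delta/\max(1,\|\Delta\|_\infty)$. Concavity of $\ell$ gives $\ell(\Theta_{\rm true}+\mathcal A)\ge\ell(\Theta_{\rm true})$, and the entries of $\Theta_{\rm true}+\mathcal A$ are bounded by $a+1$. Since $\mathcal A$ is a multiple of $\Delta$, Steps 1 and 2 apply to it and give $\|\mathcal A\|_F\le16e^{a+1}\sqrt H$.

The mode-$k$ fibers of $\mathcal A$ lie in $\operatorname{col}(\boldsymbol X_k)$, so every entry satisfies

$$|\mathcal A_{i_1\ldots i_K}|=|\langle\mathcal A,\boldsymbol\Pi_1\boldsymbol e_{i_1}\otimes\cdots\otimes\boldsymbol\Pi_K\boldsymbol e_{i_K}\rangle|\le h\|\mathcal A\|_F<1.$$

If $\|\Delta\|_\infty\ge1$, we would have $\|\mathcal A\|_\infty=1$, a contradiction. Hence $\mathcal A=\Delta$, which gives (2) with $a+1$ in place of $a$. Step 4 is unchanged. □
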